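\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\bw{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\ii{\mathrm{i}}
\def\re{\operatorname{Re}}
\def\rank{\operatorname{rank}}
\def\av#1{\langle #1\rangle}

\begin{document}
\title{The Sparsity of Optimal Solutions to the Nonconvex Relaxation of Complex Phaseless Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For real Phaseless Compressed Sensing (PCS) with $m$ measurements, every optimal solution of the $\ell_p$-minimization with $p\in(0,1)$ uses linearly independent columns of the measurement matrix, and so has at most $m$ nonzero entries. We determine how much of this remains true for complex signals. We show that it holds for all data when $p$ is below a critical exponent $p_m^\ast$ that depends on $m$ alone, that it fails on an open set of data when $p>p_m^\ast$, and that
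$$p_m^\ast=\frac{8\ln m+O(\ln\ln m)}{m}.$$
We also show that the largest possible number of nonzero entries exceeds $m$ by an amount of order $pm/\ln(e/p)$, rounded down, uniformly in $m$ and $p$. The same results hold for complex compressive sensing with linear measurements.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Phase retrieval, phaseless compressed sensing, $\ell_p$-minimization, basic solution, subharmonic function.
\end{abstract}

\section{Introduction}

Compressive Sensing (CS) looks for a solution of $m$ linear equations that has as few nonzero entries as possible. A common substitute for this combinatorial problem is the $\ell_p$-minimization
\begin{equation}\label{lin}
\min\|\bx\|_p^p\quad\textrm{s.t.}\;\;A\bx=\bb,
\end{equation}
where $p\in(0,1)$ and $\|\bx\|_p^p=\sum_j|x_j|^p$. Call a vector \emph{basic} if the columns indexed by its support are linearly independent. Over $\R$, concavity forces every local minimizer of (\ref{lin}) to be basic (see, for example, \cite{GJY,RK}). In contrast, minimizers for $p>1$ generically have no zero entry \cite{SM}. Peng, Yue and Li \cite{PYL} used the vertex structure of the real problem to prove that its optimal solutions are sparsest solutions once $p$ is below a constant that depends on $A$ and $\bb$.

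In Phaseless Compressed Sensing (PCS) only the moduli of the measurements are known \cite{VX,WX}. The model and its relaxation are
\begin{align*}
(P_0)&\qquad\min\|\bx\|_0\quad\textrm{s.t.}\;\;|\Phi\bx|=\bb,\\
(P_p)&\qquad\min\|\bx\|_p^p\quad\textrm{s.t.}\;\;|\Phi\bx|=\bb,
\end{align*}
where $\Phi$ is an $m\times n$ matrix of full row rank and $\bb\in\R^m_+$. You, Huang and Wang \cite{YHW} carried the theorem of \cite{PYL} over to real PCS. Their proof has two structural steps: optimal solutions of $(P_0)$ are basic, and optimal solutions of $(P_p)$ correspond to vertices of finitely many polytopes, which they call pseudo-extreme points.

In most applications of phase retrieval, $\Phi$ and $\bx$ are complex. The first step remains valid there, but the second has no direct analogue, because $|z|^p$ is subharmonic on $\C$ and is not locally concave. Work on complex PCS has concentrated on recovering a signal that is sparse or nearly sparse, under null space, isometry or randomness assumptions \cite{HX,WX,XX1,XX2}. Those results do not describe the optimal solutions for arbitrary data. For the linear problem, it is known in source separation that complex $\ell_1$-minimizers need not be basic \cite{WSM}. The earlier work closest to ours is that of Vincent \cite{V}, who studied a special case of the complex problem (\ref{lin}), with one more unknown than equations, by analysis and experiment. For general $m$, the only bound on the support that we know from earlier work is of size $2m$ and comes from counting real dimensions. It does not improve as $p$ decreases.

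This leads to the question of {\it whether some exponent, independent of the data, forces all optimal solutions of the complex problem $(P_p)$ to be basic, and how many nonzero entries they can have above that exponent}. We answer both parts. Such an exponent exists, and the largest one is asymptotic to $8\ln m/m$ (Theorem \ref{main1}). If $s(m,p)$ is the largest number of nonzero entries of an optimal solution, over all $n$, $\Phi\in\C^{m\times n}$ and $\bb$, then
$$
\Big\lfloor \frac{c\,pm}{\ln(e/p)}\Big\rfloor\leqslant s(m,p)-m\leqslant\frac{C\,pm}{\ln(e/p)}
$$
with absolute constants $c,C>0$ (Theorem \ref{main2}). These are properties of global minimizers. Non-basic local minimizers exist for every $p$, even when $m=2$, so local optimality conditions cannot prove them.

Section 2 collects the analytic tools. In Section 3 we reformulate optimality as an inequality on a subspace, study it along complex lines, and construct non-basic optimal solutions. In Section 4 we prove the matching bounds and deduce the two theorems. Section 5 contains two examples, and Section 6 concludes.

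Conventions. From now on $\Phi$ and $\bx$ are complex, $p\in(0,1)$, and ``optimal'' means globally optimal. We write $\Phi_I$ for the submatrix with columns in $I$, $\circ$ for the entrywise product, $a_+=\max\{a,0\}$, $1_B$ for the indicator of $B$, and $dA$ for area measure. The mean of $g$ over a circle centered at $0$ is $\av{g}$, or $\av{g}_R$ when the radius is specified. The letters $c,C$ denote positive absolute constants that may change from line to line. ``For small $p$'' means for all $p$ below an absolute constant. Throughout,
$$L:=\ln(1/p),\qquad\eta:=p^2L^2.$$

\section{Preliminaries}

We begin with two elementary estimates. For $u\in\C$ put
$$\kappa(u):=|1-u|^p-1+p\re u.$$

\begin{Lemma}\label{kernel}
We have $\kappa(u)\leqslant\frac p2|u|^2$ on $\C$, and $|\nabla\kappa(u)|\leqslant Cp|u|$ for $|u|\leqslant\frac12$. The gradient of $\kappa$ is locally square integrable, and $\Delta\kappa=p^2|1-u|^{p-2}$ in the sense of distributions.
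\end{Lemma}

\pf Apply $s^{p/2}\leqslant1+\frac p2(s-1)$ to $s=|1-u|^2$ to get the first bound. The second holds because $\nabla\kappa(0)=0$ and the second derivatives are $O(p)$ for $|u|\leqslant\frac12$. The rest follows in polar coordinates about $1$. There is no point mass at $1$, since the flux through $|1-u|=r$ is $2\pi pr^p\to0$. \ep

\begin{Lemma}\label{logint}
For all $a>0$ and $Y\geqslant1$,
$$\int_1^Y\ln|1-a^2/y^2|\,dy\geqslant-2-\ln(2Y^2).$$
\end{Lemma}

\pf The integrand is positive for $y<a/\sqrt2$ and negative for $y>a/\sqrt2$, so we may assume $a\leqslant\sqrt2\,Y$. Its integral over $(0,\infty)$ is zero. Indeed, by scaling it suffices to take $a=1$, where the primitive $(y+1)\ln(y+1)+(y-1)\ln|y-1|-2y\ln y$ vanishes at both ends. Hence the integral over $(0,Y)$ is nonnegative. The integral over $(0,1)$ is at most $\int_0^1\ln(2Y^2/y^2)\,dy=2+\ln(2Y^2)$. \ep

For an open set $\Omega\subseteq\C$, let $\mathcal H(\Omega)$ be the class of real continuous functions whose weak gradient is locally square integrable. We use the maximum principle for subharmonic functions and the following standard facts. For (i), see \cite[Chapter 7]{GT}. Items (ii) and (iii) follow from the smooth case by mollification, and (iv) from the Cauchy--Schwarz inequality.

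\begin{Proposition}\label{facts}
Let $g,\varphi\in\mathcal H(\Omega)$.
\begin{itemize}
\item[(i)] $\mathcal H(\Omega)$ is closed under maxima, minima, products and composition with $C^1$ functions. On each level set of $g$, $\nabla g=0$ almost everywhere. If $B$ is a disc and $g=0$ on $\Omega\cap\partial B$, then $g1_B\in\mathcal H(\Omega)$.
\item[(ii)] If $\Delta g$ is locally integrable, then $\operatorname{div}(\varphi\nabla g)=\varphi\Delta g+\nabla\varphi\cdot\nabla g$.
\item[(iii)] If $\Delta g$ is locally integrable, $g$ is smooth near $0$ and $\{|\zeta|\leqslant R\}\subset\Omega$, then
$$\av{g}_R-g(0)=\frac1{2\pi}\int_{|\zeta|<R}\ln\frac R{|\zeta|}\,\Delta g\,dA.$$
\item[(iv)] On almost every circle $\zeta=Re^{\ii\theta}$ contained in $\Omega$,
$\max g-\min g\leqslant\pi\av{g_\theta^2}^{1/2}$.
\end{itemize}
\end{Proposition}

\section{Reformulation of Problem $(P_p)$}

\subsection{Optimal Solutions and $p$-Systems}

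\begin{Definition}
A \emph{$p$-system} of length $N$ and dimension $d\geqslant1$ consists of weights $\mu_1,\ldots,\mu_N>0$ and a $d$-dimensional complex subspace $W\subseteq\C^N$ such that
\begin{equation}\label{sys}
\sum_{j=1}^N\mu_j\big(|1-w_j|^p-1\big)\geqslant0\qquad\textrm{for all }\bw\in W.
\end{equation}
It is \emph{strict} if equality holds only at $\bw=\mathbf0$. We write $Q(\bw):=\sum_j\mu_j|w_j|^2$, and denote by $N(p)$ the least length of a $p$-system of dimension one.
\end{Definition}

The left side of (\ref{sys}) is smooth near its minimizer $\mathbf0$. Differentiating along $\bw$ and $\ii\bw$ gives
\begin{equation}\label{first}
\sum_j\mu_jw_j=0\qquad\textrm{for all }\bw\in W.
\end{equation}

\begin{Lemma}\label{reform}
\begin{itemize}
\item[(i)] Let $\bx$ be an optimal solution of $(P_p)$ with support $I$. Then $\#(I)\leqslant2\rank\Phi_I$. If $d:=\#(I)-\rank\Phi_I\geqslant1$, there is a $p$-system of length $\#(I)$ and dimension $d$, and $N(p)\leqslant m+1$.
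\item[(ii)] Suppose there is a strict $p$-system of dimension $d$ and length at most $m+d$. Then, for all $(\Phi,\bb)$ in a non-empty open subset of $\C^{m\times(m+d)}\times(0,\infty)^m$, every optimal solution of $(P_p)$ has $m+d$ nonzero entries.
\item[(iii)] A $p$-system is a strict $p'$-system for every $p'\in(p,1)$.
\end{itemize}
\end{Lemma}

\pf (i) Put $\mu_j=|x_j|^p$ for $j\in I$ and $W=\{\bw:\Phi_I(\bx_I\circ\bw)=\mathbf0\}$, so that $\dim W=d$. For $\bw\in W$ the vector $\bx_I\circ(\mathbf1-\bw)$, extended by zeros, is feasible. This gives (\ref{sys}).

If $\#(I)>2\rank\Phi_I$, a count of real dimensions gives a real nonzero $\bw\in W$. Then $\sum_j\mu_j(1-tw_j)^p$ is strictly concave near $t=0$, contrary to (\ref{sys}). Finally, if $d\geqslant1$, some nonzero $\bw\in W$ vanishes in $d-1$ coordinates. Deleting them from $\C\bw$ leaves a system of dimension one and length $\rank\Phi_I+1\leqslant m+1$.

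(ii) Append coordinates on which $W$ vanishes until the length is $m+d$. Put $x_j=\mu_j^{1/p}$. By (\ref{sys}), $\mathbf1\notin W$. So there is a matrix $\Phi\in\C^{m\times(m+d)}$ with kernel $\bx\circ W$ and with $\Phi\bx=\bb:=(1,0,\ldots,0)^\top$. The feasible vectors are $e^{\ii\theta}\bx\circ(\mathbf1-\bw)$ with $\bw\in W$, and the optimal ones are exactly the vectors $e^{\ii\theta}\bx$.

Now let $(\Phi^k,\bb^k)\to(\Phi,\bb)$ with $\bb^k\in\R^m_+$. For large $k$ the vector $\bx+(\Phi^k)^\dagger(\bb^k-\Phi^k\bx)$, where $\dagger$ is the pseudoinverse, is feasible for the $k$-th problem, and it tends to $\bx$. Hence any sequence of optimal solutions is bounded, and its limit points have the form $e^{\ii\theta}\bx$. Thus optimal solutions have no zero entry for all data close to $(\Phi,\bb)$.

(iii) Normalize $\sum_j\mu_j=1$. The power mean inequality gives (\ref{sys}) for $p'$, with equality only if $|1-w_j|=1$ for all $j$. In that case (\ref{first}) yields $1=\sum_j\mu_j|1-w_j|^2=1+Q(\bw)$, so $\bw=\mathbf0$. \ep

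\subsection{The Objective Function on a Complex Line}

Fix a $p$-system and a nonzero $\bw\in W$. Discard the coordinates with $w_j=0$, write $Q=Q(\bw)$, and put
\begin{equation}\label{deff}
f(\zeta):=\sum_j\mu_j\big(|1-\zeta w_j|^p-1\big)=\sum_j\mu_j\kappa(\zeta w_j),\qquad\zeta\in\C.
\end{equation}
The two sums agree by (\ref{first}). We have $f\geqslant0$, $f(0)=0$ and $f\in\mathcal H(\C)$. Moreover $f$ is subharmonic, with
\begin{equation}\label{lapf}
\Delta f=p^2\sum_j\mu_j|w_j|^2|1-\zeta w_j|^{p-2}.
\end{equation}

The $j$-th term of $f$ has a narrow well of depth about $\mu_j$ at the point $1/w_j$. Since $f$ is nonnegative at the bottom of the well, one expects $f$ to be at least about $\mu_j$ on its rim. The next lemma proves this, however the other wells are clustered. The averaging over radii is borrowed from the classical minimum modulus theorem for functions of order below $\frac12$ \cite[Chapter 6]{H}.

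\begin{Lemma}\label{barrier}
For small $p$ and every $j$ there is $r_j\in[p^3,p]$ such that, on the boundary of the disc $B_j:=\{\zeta:|1-\zeta w_j|<r_j\}$,
\begin{equation}\label{rim}
f(\zeta)+\eta Q|\zeta|^2\geqslant p^{3p}\mu_j.
\end{equation}
\end{Lemma}

\pf Put $v_i=w_i/w_j$ and $\zeta=(1-u)/w_j$, where $|u|=r=p/y^2$ and $y\in[1,1/p]$. Since $f(1/w_j)\geqslant0$,
$$f(\zeta)\geqslant\sum_i\mu_i\delta_i,\qquad\delta_i:=\kappa(v_i-uv_i)-\kappa(v_i).$$
We bound each $\delta_i$ from below by a quantity that depends on $u$ only through $y$.
\begin{itemize}
\item If $|v_i|\leqslant\frac14$, Lemma \ref{kernel} gives $\delta_i\geqslant-Cp^2|v_i|^2$.
\item If $v_i=1$, as is the case for $i=j$, then $\delta_i=r^p-p\re u\geqslant p^{3p}-p^2$.
\item Otherwise put $a_i^2=p|v_i|/|1-v_i|$. Then $|1-v_i+uv_i|\geqslant|1-v_i|\,|1-a_i^2/y^2|$. Using $s^p-1\geqslant p\ln s$ and $|v_i|>\frac14$, we get
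$$\delta_i\geqslant p|1-v_i|^p\ln|1-a_i^2/y^2|-4p^2|v_i|^2.$$
Here $|1-v_i|^p\leqslant1+|v_i|\leqslant20|v_i|^2$. By Lemma \ref{logint}, the mean of the right side over $y\in[1,1/p]$ is at least $-Cp^2L|v_i|^2$.
\end{itemize}
Sum these bounds with the weights $\mu_i$, and choose $y$ at which the sum is at least its mean. On the whole corresponding circle,
$$f\geqslant p^{3p}\mu_j-Cp^2LQ/|w_j|^2.$$
As $|\zeta|\geqslant(1-p)/|w_j|$ on that circle and $\eta=p^2L^2$, (\ref{rim}) follows for small $p$. \ep

\subsection{Construction of Short $p$-Systems}

We shall place the points $1/w_j$ at the vertices of concentric regular polygons. For an integer $K\geqslant2$ let $\omega=e^{2\pi\ii/K}$ and
$$h(u):=\sum_{l=0}^{K-1}\big(|1-\omega^lu|^p-1\big).$$

\begin{Lemma}\label{ring}
\begin{itemize}
\item[(i)] $h(u)\geqslant p\ln|1-u^K|$ for all $u$.
\item[(ii)] $h(u)\geqslant-1+p(K-1)(\ln|u|)_+$ for all $u$.
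\item[(iii)] If $2^{-K}\leqslant p/256$ and $|u|\leqslant\frac12$, then $h(u)\geqslant Kp^2|u|^2/8$.
\end{itemize}
\end{Lemma}

\pf (i) Apply $s^p-1\geqslant p\ln s$ to every term.

(ii) By symmetry, assume $u=re^{\ii\theta}$ with $|\theta|\leqslant\pi/K$. Bound the term $l=0$ by $-1$ and the others as in (i). This gives $h(u)\geqslant-1+p\ln|P(u)|$, where $P(u)=1+u+\cdots+u^{K-1}$. For $k\leqslant K$ we have $\sum_{l=1}^{k-1}\cos l\theta\geqslant0$, as one sees by pairing $l$ with $k-l$. If $r\leqslant1$, summation by parts therefore gives $\re P(u)\geqslant1$. If $r>1$, then $|P(u)|=r^{K-1}|P(1/u)|\geqslant r^{K-1}$.

(iii) Write $(1-u)^{p/2}=\sum_k\alpha_ku^k$. Then $\alpha_0=1$, $\alpha_1=-p/2$, and $|\alpha_k|\leqslant p/2$ for $k\geqslant1$. By the discrete Parseval identity,
$$
1+\frac{h(u)}K=\sum_{l=0}^{K-1}\Big|\sum_{k\equiv l\;(\mathrm{mod}\,K)}\alpha_ku^k\Big|^2
\geqslant(1-p|u|^K)^2+\frac{p^2}4|u|^2(1-2|u|^K)^2.
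$$
Hence $h(u)/K\geqslant|u|^2\big(p^2/4-8p2^{-K}-p^22^{-K}\big)\geqslant p^2|u|^2/8$. \ep

\begin{Proposition}\label{upper}
For small $p$ there is a strict $p$-system of dimension one whose length $N$ satisfies $pN\leqslant8L+8\ln L+C$.
\end{Proposition}

\pf Put
$$\sigma=\frac1L,\qquad K=1+\Big\lceil\frac{16\sigma e^{8\sigma}}p\Big\rceil,\qquad J=\Big\lceil\frac{\ln(8L/p)}{2\sigma}\Big\rceil,\qquad T=J\sigma.$$
For $0\leqslant k\leqslant J$ and $0\leqslant l<K$, take the coordinate $w_{kl}=e^{-k\sigma}\omega^l$ with weight $e^{4k\sigma}$. The length $N=K(J+1)$ satisfies the stated bound. It remains to show that
$$F(\zeta):=\sum_{k=0}^Je^{4k\sigma}h(e^{-k\sigma}\zeta)>0\qquad\textrm{for }\zeta\neq0.$$
Let $t=\ln|\zeta|$, and note that $K\sigma\geqslant16/(pL^2)$. Every term of $F$ is positive if $t\leqslant-\ln2$, by Lemma \ref{ring}(iii), and also if $t\geqslant T+\sigma/2$, by Lemma \ref{ring}(i).

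Suppose $-\ln2<t<T+\sigma/2$, and let $k_0\in\{0,\ldots,J\}$ minimize $|t-k\sigma|$. For $k\neq k_0$ we have $|t-k\sigma|\geqslant\sigma/2$, so Lemma \ref{ring}(i) gives
$$h(e^{-k\sigma}\zeta)\geqslant pK(t-k\sigma)_+-2e^{-K\sigma/2}.$$
For $k=k_0$ we use Lemma \ref{ring}(ii). Since $2(J+1)e^{4T}e^{-K\sigma/2}\leqslant1$ for small $p$,
\begin{equation}\label{Fbound}
F(\zeta)\geqslant p(K-1)\sum_{k=0}^Je^{4k\sigma}(t-k\sigma)_+-e^{4k_0\sigma}-1.
\end{equation}
If $t\leqslant T-\ln2$, we may estimate the term $k=J$ by Lemma \ref{ring}(iii) instead. This adds
\begin{equation}\label{extra}
Kp^2e^{2T}e^{2t}/8\geqslant16e^{2t}
\end{equation}
to the right side of (\ref{Fbound}). For $-\ln2<t\leqslant0$ we have $k_0=0$, and so $F(\zeta)\geqslant4-2>0$.

For $t>0$ we have $k_0\sigma\leqslant t+\sigma/2$ and
$$\sigma\sum_{k=0}^Je^{4k\sigma}(t-k\sigma)_+\geqslant e^{-4\sigma}\int_0^te^{4s}(t-s)\,ds=\frac{e^{-4\sigma}}{16}(e^{4t}-1-4t).$$
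Thus the right side of (\ref{Fbound}) is at least
$$e^{4\sigma}(e^{4t}-1-4t)-e^{4t+2\sigma}-1\geqslant2\sigma e^{4t}-3-8t.$$
If $t\leqslant T-\ln2$, the additional term (\ref{extra}) exceeds $3+8t$. Otherwise $2\sigma e^{4t}\geqslant8L/p^2>3+8t$. In both cases $F(\zeta)>0$. \ep

\section{Sparsity of Optimal Solutions of Problem $(P_p)$}

We first show that no configuration, symmetric or not, improves on the leading term in Proposition \ref{upper}. The proof takes the logarithm of a positive solution of an elliptic equation, as in Moser \cite{M}. Each coordinate can supply at most about $p$ to the energy of this logarithm. On the other hand, the logarithm must rise to a height of about $L$ and fall back, and the Modica--Mortola inequality \cite{MM} shows that each of the two transitions requires energy about $4L$.

\begin{Proposition}\label{lower}
For small $p$, $\;pN(p)\geqslant8L-24\ln L-C$.
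\end{Proposition}

\pf Take a $p$-system of dimension one and length $N=N(p)$, and let $f$, $Q$ and $B_j$ be as in Subsection 3.2. We may assume $pN\leqslant8L$. Put $\tau_j=\mu_j|w_j|^2/Q$, so that $\sum_j\tau_j=1$. We write $\zeta=e^{t+\ii\theta}$. In this proof $\nabla$ and $\Delta$ refer to the variables $(t,\theta)$, and circular means are functions of $t$.

\medskip\noindent{\it Step 1. An identity.} Let $q=1+f/(\eta Q|\zeta|^2)\geqslant1$. By (\ref{lapf}),
\begin{equation}\label{qeq}
\Delta q+4q_t+4(q-1)=\rho:=L^{-2}\sum_j\tau_j|1-\zeta w_j|^{p-2}.
\end{equation}
By Lemma \ref{barrier},
\begin{equation}\label{gamma}
\gamma_j:=\min_{\partial B_j}q\geqslant\frac{p^{3p}\tau_j}{\eta(1+p)^2}.
\end{equation}
We fill in the wells by setting
$$\tilde q=q+\max_j\big[(\gamma_j-q)_+1_{B_j}\big],\quad H=\ln\tilde q,\quad D=1-q/\tilde q,\quad Z=H-D.$$
These functions belong to $\mathcal H(\C\setminus\{0\})$ by Proposition \ref{facts}(i). We have $\tilde q\geqslant\gamma_j$ on $B_j$. Also $0\leqslant D\leqslant1$, $D=0$ outside $\bigcup_jB_j$, and $Z\geqslant\ln q\geqslant0$.

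Almost everywhere on $\{\tilde q=q\}$ we have $\nabla\tilde q=\nabla q$. On $\{\tilde q>q\}$ the function $\tilde q$ takes finitely many values, so $\nabla\tilde q=0$ almost everywhere there. Consequently
$$\nabla q/\tilde q=\nabla Z,\qquad\nabla q\cdot\nabla\tilde q/\tilde q^{\,2}=|\nabla H|^2,\qquad(q-1)/\tilde q=1-e^{-H}-D.$$
Divide (\ref{qeq}) by $\tilde q$, apply Proposition \ref{facts}(ii), and average over $\theta$. With
$$z(t):=\av{Z},\qquad\mathcal E(t):=\av{|\nabla H|^2+4(1-e^{-H})},$$
the result is
\begin{equation}\label{ode}
z''+4z'+\mathcal E=\av{\rho/\tilde q}+4\av{D}.
\end{equation}

\medskip\noindent{\it Step 2. The right side.} We claim that, for every integrable $\chi:\R\to[0,1]$,
\begin{equation}\label{source}
\int\chi\,\big(\av{\rho/\tilde q}+4\av{D}\big)\,dt\leqslant pN+C+4L^{-2}\int\chi\,dt.
\end{equation}
For the $j$-th term of $\rho$ use the variable $u=\zeta w_j$, for which $dt\,d\theta=dA(u)/|u|^2$. By (\ref{gamma}), the disc $B_j$ contributes at most
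$$\frac{\tau_j}{L^2\gamma_j(1-p)^2}\int_0^{r_j}r^{p-1}\,dr\leqslant p\cdot p^{-3p}\Big(\frac{1+p}{1-p}\Big)^2\leqslant p(1+CpL).$$
Elsewhere we use $\tilde q\geqslant1$. The region $r_j\leqslant|1-u|<\frac12$ contributes at most $4L^{-2}\tau_j\int_{p^3}^1dr/r=12\tau_j/L$. In the remaining region the term is at most $4L^{-2}\tau_j$ pointwise. Finally, $\int\av{D}\,dt\leqslant CNp^2$. Summing over $j$ and using $pN\leqslant8L$ proves (\ref{source}).

\medskip\noindent{\it Step 3. A peak of $H$.} Choose $j$ with $\tau_j\geqslant1/N\geqslant p/(8L)$. By (\ref{rim}), on $\partial B_j$ we have
$$f\geqslant\mu_j\big(p^{3p}-\eta(1+p)^2/\tau_j\big)\geqslant\mu_j/2.$$
By the maximum principle, $\max f\geqslant\mu_j/2$ on every circle that encloses $B_j$. Hence, for all $t$ in the unit interval $U:=[1-\ln|w_j|,\,2-\ln|w_j|]$,
\begin{equation}\label{peak}
\max_\theta H\geqslant H_0:=\ln\frac{\tau_j}{2e^4\eta}\geqslant L-3\ln L-C.
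\end{equation}

\medskip\noindent{\it Step 4. An upper bound for the energy.} For large $|t|$ we have $Z=\ln q$. Near $\zeta=0$ the function $f$ is smooth and vanishes to second order, and $\av{f}=(\frac14p^2Q+o(1))e^{2t}$ by (\ref{lapf}). Thus $\limsup_{t\to-\infty}z\leqslant1/(4L^2)<1$. Near infinity $f$ and $f_t$ are $O(e^{pt})$, so $z\to0$ as $t\to+\infty$. At both ends $z$ and $z'$ are bounded. We may therefore define
$$t_0=\max\{t\leqslant\min U:z(t)\leqslant1\},\qquad t_1=\min\{t\geqslant\max U:z(t)\leqslant1\},$$
and $E=\int_{t_0}^{t_1}\mathcal E\,dt<\infty$.

Take $\chi(t)=\exp\big(-4\operatorname{dist}(t,[t_0,t_1])\big)$. Integration by parts gives
$$\int\chi\,(z''+4z')\,dt=-4z(t_0)-4z(t_1)+32\int_{t_1}^\infty\chi z\,dt\geqslant-8.$$
So (\ref{ode}) and (\ref{source}) imply
$$E\leqslant pN+C+4L^{-2}(t_1-t_0).$$
For $t\in(t_0,t_1)\setminus U$ we have $\av{H}\geqslant z>1$. On such a circle, either $H\geqslant\frac12$ everywhere or $H$ oscillates by at least $\frac12$. In view of Proposition \ref{facts}(iv), $\mathcal E(t)\geqslant1/(4\pi^2)$ for almost all these $t$. Hence $t_1-t_0\leqslant1+4\pi^2E$, and $(1-CL^{-2})E\leqslant pN+C$. Since $pN\leqslant8L$, we conclude that
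\begin{equation}\label{Eup}
E\leqslant pN+C.
\end{equation}

\medskip\noindent{\it Step 5. A lower bound for the energy.} Let $E_\theta=\int_{t_0}^{t_1}\av{H_\theta^2}\,dt$. By (\ref{peak}) and Proposition \ref{facts}(iv), there is $t_\ast\in U$ at which $\av{H}\geqslant H_0-\pi\sqrt{E_\theta}$. At $t_0$ and at $t_1$ we have $\av{H}\leqslant z+1\leqslant2$.

Put $\Psi(s)=\int_0^s\sqrt{1-e^{-a}}\,da$. Then $s-1\leqslant\Psi(s)\leqslant s$ for $s\geqslant0$, and
$$H_t^2+4(1-e^{-H})\geqslant4|\partial_t\Psi(H)|.$$
Average this over $\theta$ and integrate over $[t_0,t_\ast]$ and $[t_\ast,t_1]$. We obtain
$$E\geqslant E_\theta+8\big(H_0-\pi\sqrt{E_\theta}-3\big)\geqslant8H_0-16\pi^2-24.$$
Together with (\ref{peak}) and (\ref{Eup}), this proves the proposition. \ep

Next we show that each dimension of $W$ requires a further $cL/p$ coordinates. The main point is that, in the following bound on a weight $\mu_j$, the heavier coordinates enter with the factor $\eta$ and only the lighter ones with the larger factor $p$.

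\begin{Lemma}\label{order}
Let $p$ be small, and order the coordinates of a $p$-system so that $\mu_1\leqslant\cdots\leqslant\mu_N$. Then, for every $j$ and every $\bw\in W$,
\begin{equation}\label{online}
\mu_j\max_{i\geqslant j}|w_i|^2\leqslant C\Big(p\sum_{i<j}\mu_i|w_i|^2+\eta Q(\bw)\Big).
\end{equation}
\end{Lemma}

\pf By homogeneity assume $\max_{i\geqslant j}|w_i|=1$. Put $\lambda=\mu_j$, and let $M$ be the expression in parentheses. We may assume $\lambda\geqslant100\eta Q$, since otherwise there is nothing to prove. Let $f$ and $B_i$ be as in Subsection 3.2, indices with $w_i=0$ being ignored. Derivatives now refer to the variable $\zeta$.

Let $\Omega=\{|\zeta|<5\}$. By (\ref{rim}), $f\geqslant\lambda/2$ on $\Omega\cap\partial B_i$ for every $i\geqslant j$. Define $v=0$ on $\bigcup_{i\geqslant j}B_i$ and $v=(1-2f/\lambda)_+$ elsewhere. Then $v\in\mathcal H(\Omega)$, $0\leqslant v\leqslant1=v(0)$, and $v$ is smooth near $0$. Almost everywhere, $\nabla v=-(2/\lambda)\nabla f$ on $\{v>0\}$ and $\nabla v=0$ on $\{v=0\}$. By Proposition \ref{facts}(ii),
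$$\Delta(v^2)=2|\nabla v|^2-\frac4\lambda\,v\Delta f.$$
Put
$$\beta=\frac4\lambda\cdot\frac1{2\pi}\int_{|\zeta|<4}\ln\frac4{|\zeta|}\,v\Delta f\,dA.$$
Applying Proposition \ref{facts}(iii) to $v^2$, and using $\av{v^2}_4\leqslant1$, we get
\begin{equation}\label{two}
\av{v^2}_R\geqslant1-\beta\quad(0<R\leqslant4),\qquad\int_{|\zeta|<3}|\nabla v|^2\,dA\leqslant C\beta.
\end{equation}

Some $i\geqslant j$ has $|w_i|=1$, and its disc $B_i$ lies in $\{|\zeta|<2\}$. By the maximum principle, every circle $|\zeta|=R$ with $R\in[2,3]$ contains a point where $f\geqslant\lambda/2$, and hence a zero of $v$. Proposition \ref{facts}(iv) then gives $\av{v^2}_R\leqslant\pi^2\av{v_\theta^2}_R$ for almost all such $R$. Integrating over $R$ and using (\ref{two}), we find $1-\beta\leqslant C\beta$. Thus $\beta\geqslant c$.

It remains to show $\beta\leqslant CM/\lambda$. We estimate the contribution of each term of (\ref{lapf}) to $\lambda\beta/4$. For $i<j$ we use $v\leqslant1$, Proposition \ref{facts}(iii) and Lemma \ref{kernel}. The contribution is at most
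$$\mu_i\av{\kappa(\zeta w_i)}_4\leqslant8p\mu_i|w_i|^2.$$
For $i\geqslant j$, the function $v$ vanishes where $|1-\zeta w_i|<p^3$. So the contribution is at most
$$\frac{p^2\mu_i|w_i|^2}{2\pi}\int_{|\zeta|<4,\;|1-\zeta w_i|\geqslant p^3}\ln\frac4{|\zeta|}\,|1-\zeta w_i|^{p-2}\,dA.$$
The part of the integral where $|1-\zeta w_i|\geqslant\frac12$ is at most $C$. If the other part is non-empty, then $\frac18\leqslant|w_i|\leqslant1$, and $|\zeta|\geqslant\frac12$ on it. That part is therefore at most $C\int_{p^3}^1dr/r\leqslant CL$. Since $p^2L\leqslant\eta$, summation gives $\lambda\beta\leqslant CM$. \ep

We combine the inequalities (\ref{online}) by telescoping determinants, a device familiar from the analysis of online leverage scores \cite{CMP}.

\begin{Proposition}\label{dim}
For small $p$, every $p$-system of length $N$ and dimension $d$ satisfies $d\leqslant CpN/L$.
\end{Proposition}

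\pf Order the weights as in Lemma \ref{order}. On $W$ define the positive definite Hermitian forms
$$A_j(\bw)=\eta Q(\bw)+p\sum_{i\leqslant j}\mu_i|w_i|^2,\qquad0\leqslant j\leqslant N,$$
and take determinants in a fixed basis of $W$. Since $A_j-A_{j-1}$ has rank at most one, (\ref{online}) gives
$$\frac{\det A_j}{\det A_{j-1}}=1+\max_{\bw\in W\setminus\{\mathbf0\}}\frac{p\mu_j|w_j|^2}{A_{j-1}(\bw)}\leqslant1+Cp.$$
But $A_N=(1+p/\eta)A_0$. Hence $d\ln(1+p/\eta)\leqslant CpN$, and $\ln(1+p/\eta)\geqslant L-2\ln L\geqslant L/2$ for small $p$. \ep

We can now state the main results. Define
$$p_m^\ast:=\sup\{p\in(0,1):N(p)>m+1\}.$$
This number is positive by Proposition \ref{lower}.

\begin{Theorem}\label{main1}
\begin{itemize}
\item[(i)] If $0<p<p_m^\ast$, then for all $n$, $\Phi\in\C^{m\times n}$ and $\bb$, every optimal solution of $(P_p)$ is basic. In particular, it has at most $m$ nonzero entries.
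\item[(ii)] If $p_m^\ast<p<1$, there is a non-empty open set of data with $n=m+1$ for which every optimal solution of $(P_p)$ has $m+1$ nonzero entries. For these data no optimal solution of $(P_p)$ solves $(P_0)$.
\item[(iii)] As $m\to\infty$,
$$p_m^\ast=\frac{8\ln m+O(\ln\ln m)}m.$$
\end{itemize}
\end{Theorem}

\pf The function $N(p)$ is nonincreasing by Lemma \ref{reform}(iii). So $N(p)>m+1$ for $p<p_m^\ast$, and (i) follows from Lemma \ref{reform}(i).

For (ii), choose $p'\in(p_m^\ast,p)$. There is a $p'$-system of dimension one and length at most $m+1$. It is a strict $p$-system, so Lemma \ref{reform}(ii) applies. The equation $\Phi\bx=\bb$ has a solution with at most $m$ nonzero entries, which gives the last claim of (ii).

By Propositions \ref{upper} and \ref{lower}, $pN(p)=8L+O(\ln L)$. Let $p_\pm=(8\ln m\pm a\ln\ln m)/m$ with a fixed $a>0$. For large $m$,
$$|p_\pm N(p_\pm)-8\ln m|\leqslant C\ln\ln m,$$
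where $C$ does not depend on $a$, whereas $p_\pm(m+1)=8\ln m\pm a\ln\ln m+o(1)$. Taking $a>C$ gives $N(p_+)<m+1<N(p_-)$, which proves (iii). \ep

\begin{Theorem}\label{main2}
There are absolute constants $c,C>0$ such that, for all $m\geqslant1$ and $p\in(0,1)$,
$$m+\Big\lfloor\frac{c\,pm}{\ln(e/p)}\Big\rfloor\leqslant s(m,p)\leqslant m+\frac{C\,pm}{\ln(e/p)}.$$
\end{Theorem}

\pf Fix an absolute $p_0\in(0,1/e)$ such that Propositions \ref{upper} and \ref{dim} hold for $p\leqslant p_0$. Let $\bx$ be optimal, and let $I$ and $d$ be as in Lemma \ref{reform}(i). Then $\|\bx\|_0\leqslant m+d$, $\#(I)\leqslant2m$ and $d\leqslant m$. The last inequality gives the upper bound for $p>p_0$. For $p\leqslant p_0$ it follows from Proposition \ref{dim}.

For every $p$ there is a strict $p$-system of dimension one and length $N\leqslant C\ln(e/p)/p$. This is Proposition \ref{upper} when $p\leqslant p_0$, and for larger $p$ we use the system for $p_0$ and Lemma \ref{reform}(iii). Let $d=\lfloor m/N\rfloor$. If $d\geqslant1$, the direct sum of $d$ copies is a strict $p$-system of dimension $d$ and length at most $m$. So $s(m,p)\geqslant m+d$ by Lemma \ref{reform}(ii). If $d=0$, take $\Phi$ to be the identity and $\bb=\mathbf1$. \ep

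\begin{Remark}
(i) The proof of Lemma \ref{reform} applies equally to the constraint $\Phi\bx=\bb$. Hence both theorems hold, with the same $p_m^\ast$, for the complex linear problem {\rm(\ref{lin})}. For $p<p_m^\ast$ that problem is solved exactly by comparing its at most $\binom nm$ basic solutions.

(ii) Non-basic optimal solutions near the critical exponent are necessarily badly scaled. For small $p$, {\rm(\ref{online})} with $j=1$ gives $\mu_1\leqslant C\eta\sum_j\mu_j$. So every non-basic optimal solution satisfies
$$\Big(\frac{\max_{j\in I}|x_j|}{\min_{j\in I}|x_j|}\Big)^p\geqslant\frac c{mp^2L^2}.$$
\end{Remark}

\section{Examples}

The first example separates local from global optimality. It belongs to the three-variable case considered in \cite{V}, and is included only as an illustration.

\begin{Example}
With $\omega=e^{2\pi\ii/3}$, consider
$$\min_{\bx\in\C^3}\|\bx\|_p^p\quad\textrm{s.t.}\;\;|x_1+x_2+x_3|=3,\;\;|x_1+\omega x_2+\omega^2x_3|=0.$$
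\end{Example}

First, up to a common phase, the feasible vectors are $(1-\zeta,1-\omega\zeta,1-\omega^2\zeta)^\top$ with $\zeta\in\C$. The basic ones are those with $\zeta^3=1$, and they solve $(P_0)$. The objective function is $G(\zeta)=\sum_{l=0}^2s_l^{p/2}$, where $s_l=|1-\omega^l\zeta|^2$.

Second, we reduce to real $\zeta$. The first two elementary symmetric functions of $s_0,s_1,s_2$ depend only on $r=|\zeta|$, and the third is $|1-\zeta^3|^2$. Since $s^{p/2}$ is a fixed positive multiple of $\int_0^\infty\ln(1+s/t)\,t^{p/2-1}dt$, the value of $G$ increases with the third function when $r$ is fixed. Hence
$$G(\zeta)\geqslant G(r)=|1-r|^p+2(1+r+r^2)^{p/2}.$$

Third, $G(r)$ increases for $r\geqslant1$. On $(0,1)$ its derivative has the sign of
$$\psi(r)=\ln(1+2r)-(1-p/2)\ln(1+r+r^2)+(1-p)\ln(1-r).$$
Here $\psi(0)=0$, $\psi(r)\to-\infty$ as $r\to1$, and
$$(1+2r)(1-r^3)\psi'(r)=\tfrac32p-\big(6-\tfrac92p\big)r-3(1-p)r^2.$$
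The right side is decreasing and is positive at $r=0$. So $G$ first increases and then decreases on $[0,1]$.

Thus the non-basic vector $(1,1,1)^\top$ is a local minimizer for every $p\in(0,1)$. It is optimal exactly when $3\leqslant2\cdot3^{p/2}$, that is, when $p\geqslant2-\log_34\approx0.738$. Block diagonal copies of the example have local minimizers with $3m/2$ nonzero entries for every $p$. Hence neither theorem extends to local minimizers.

\begin{Example}
Given at most $k\geqslant2$ points $a_j\in\C$ and weights $\nu_j>0$, consider the Weber location problem with power costs {\rm\cite{Ch}}:
$$\min_{\zeta\in\C}\sum_j\nu_j|\zeta-a_j|^p.$$
\end{Example}

If a minimizer is not one of the given points, translate it to the origin. Then $\mu_j=\nu_j|a_j|^p$ and $w_j=1/a_j$ define a $p$-system of dimension one. Conversely, every such system arises in this way after its zero coordinates are deleted. So all minimizers of all instances are among the given points when $p<p_{k-1}^\ast$, and this fails when $p>p_{k-1}^\ast$. By Theorem \ref{main1}, the change occurs at $(8+o(1))\ln k/k$.

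\section{Conclusions}

The optimal solutions of the $\ell_p$-minimization for real PCS are basic for every $p\in(0,1)$. We have shown that in the complex case this property holds for all data up to a critical exponent, which is asymptotic to $8\ln m/m$. Beyond it, the largest possible support grows like $m+\Theta(pm/\ln(e/p))$, up to rounding. No assumption on the measurement matrix or on the existence of a sparse signal is needed.

We have not determined the best constant in Theorem \ref{main2}. Direct sums of the systems of Subsection 3.3 use $(8+o(1))L/p$ coordinates per dimension, and Proposition \ref{lower} shows that this is optimal in dimension one. Whether the constant $8$ is also optimal in higher dimensions remains open.

\end{document}
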